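# Averaging in Hard Thresholding Pursuit: The Restricted Isometry Limit Is 4/5

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modified hard thresholding pursuit (MHTP) takes its gradient step at a convex combination of the last two iterates, and is known to recover $s$-sparse signals when $\delta_{3s}<1/\sqrt3$. We determine how far averaging can raise this constant. For every $\delta>4/5$, every $s\ge13$, and every bound on the step sizes, we construct a matrix with restricted isometry constant at most $\delta$, of any prescribed order, on which the method started from zero never recovers a certain $s$-sparse signal. This holds even if all past iterates are averaged and the coefficients and step sizes are chosen adaptively, with ties broken by index. The constant $4/5$ is exact at sufficiently high orders: for a very large absolute constant $K$ and every $\delta<4/5$, exponential averaging with suitable fixed parameters gives stable recovery whenever $\delta_{Ks}\le\delta$. At order $3s$, exponential averaging with suitable parameters succeeds when $\delta_{3s}<9/13\approx0.692$. No rule that averages only the last four iterates, and in particular no tuning of MHTP, has this guarantee.

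## 1. Introduction

Compressed sensing reconstructs a sparse signal $x\in\mathbb R^n$ from measurements $y=Ax+e$, where $A\in\mathbb R^{m\times n}$, $m<n$, and $e$ is noise. A standard model is

$$\min_z\{\|y-Az\|_2^2:\ \|z\|_0\le s\}.\tag{1}$$

Algorithms for (1) are commonly compared through the restricted isometry constants (RICs) $\delta_k$ that they tolerate.

Foucart [1] proved that hard thresholding pursuit (HTP) succeeds if $\delta_{3s}<1/\sqrt3\approx0.577$. For iterative hard thresholding, Zhao and Luo [2] obtained $\delta_{3s}<(\sqrt5-1)/2\approx0.618$. Several variants use earlier iterates, through Nesterov extrapolation [3], heavy-ball momentum [4], or a running sum of gradients [5]. The heavy-ball analysis retains the two constants above, and the recent scaled-gradient analysis [6] does not exceed them. Sharp conditions are known for basis pursuit [7] and for orthogonal matching pursuit [8]. Lower bounds on the output sparsity of greedy and thresholding methods are discussed in [9].

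The closest work is that of Geng, Zhou, Sun, and Tang [10]. Their MHTP algorithm replaces the current point of HTP by a convex combination of the last two iterates, and they prove recovery for $\delta_{3s}<1/\sqrt3$. They leave open what can be gained from dynamically chosen coefficients or from Nesterov acceleration. We study these questions for worst-case recovery, allowing the combination to involve the entire history.

Our results are the following.

1. **A barrier at $4/5$ (Theorem 3).** With zero initialization and bounded step sizes, no averaging rule has a recovery guarantee beyond RIC $4/5$, at any order, once $s\ge13$. For adaptive rules we assume that ties are broken by index. For rules fixed in advance, the tie-breaking is immaterial. The example also applies to standard momentum schemes (Remark 2).

2. **The barrier is exact (Theorem 2).** There are absolute constants $K$ and $c_0$ such that exponential averaging with weight $\lambda\le c_0(4/5-\delta)$ and step size $25/9$ converges linearly and stably whenever $\delta_{Ks}\le\delta<4/5$. The proof gives $K$ of size about $10^{13}$, so this theorem identifies the limit but is not a practical sampling bound.

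3. **An improvement at order $3s$ (Theorems 1 and 4).** With weight $\lambda\le1/10$ and an explicit range of step sizes, exponential averaging succeeds for $\delta_{3s}<9/13$. In contrast, a rule that averages only the last $d$ iterates cannot pass $\sqrt{d+1}/(1+\sqrt{d+1})$ when $s\ge d+2$. This number is below $9/13$ for $d\le4$.

The convergence proofs combine quadratic inequalities with telescoping storage functions, a technique taken from the analysis of first-order methods [11, 12].

We use the following notation. For an index set $S$, $\bar S$ is its complement, and $x_S$ agrees with $x$ on $S$ and vanishes elsewhere. The set $\mathcal L_s(x)$ indexes $s$ entries of largest magnitude, with ties resolved in favor of smaller indices. The symbol $[\mathcal P]$ equals $1$ if the statement $\mathcal P$ holds and $0$ otherwise. Unmarked norms are Euclidean, and $C$ is an absolute constant that may change between occurrences. Section 2 defines the algorithms, Section 3 proves the guarantees, Section 4 gives the counterexamples, and Section 5 concludes. Section 4 uses nothing from Section 3 except Definition 1.

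## 2. Algorithms: AHTP and EHTP

The following scheme covers every way of choosing the convex combination.

**Algorithm 1: Averaged hard thresholding pursuit (AHTP).**

Input: $A$, $y$, and $s$.

S1. Set $x^0=0$.

S2. For $p=0,1,\dots$, choose $u^p\in\operatorname{conv}\{x^0,\dots,x^p\}$ and $\mu_p>0$, and set

$$\begin{aligned}
v^{p+1}&=u^p+\mu_pA^T(y-Au^p),\qquad S^{p+1}=\mathcal L_s(v^{p+1}),\\
x^{p+1}&=\arg\min_z\{\|y-Az\|:\ \operatorname{supp}(z)\subseteq S^{p+1}\}.
\end{aligned}$$

A run has *memory $d$* if each $u^p$ is a convex combination of the $d$ most recent iterates. Thus HTP has memory one. Up to a shift of the iteration index, MHTP started from zero is the memory-two rule $u^p=\lambda x^p+(1-\lambda)x^{p-1}$.

Replacing $x^{p-1}$ by $u^{p-1}$ in this rule gives a classical Mann-type average [13] and leaves the cost of an iteration unchanged.

**Algorithm 2: Exponentially averaged hard thresholding pursuit (EHTP).** Given $\lambda\in(0,1)$ and $\mu>0$, run Algorithm 1 with

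$$\mu_p=\mu,\qquad u^0=0,\qquad u^p=\lambda x^p+(1-\lambda)u^{p-1}.$$

## 3. Theoretical Analysis

**Definition 1** ([14]). The RIC $\delta_k=\delta_k(A)$ is the least $\delta\ge0$ for which $(1-\delta)\|z\|^2\le\|Az\|^2\le(1+\delta)\|z\|^2$ holds whenever $\|z\|_0\le k$.

Throughout this section, $\{x^p\}$ is generated by EHTP from $y=Ax+e$, with any tie-breaking. Put

$$S=\mathcal L_s(x),\qquad e'=Ax_{\bar S}+e,\qquad \varepsilon=\|e'\|.$$

We assume that $\delta_k\le\delta<1$ for some $k\ge3s$, and we fix a scale $L\ge1+\delta$. Our aim is an estimate

$$\|x^p-x_S\|\le C_1\varrho^{\,p}\|x_S\|+C_2\varepsilon\quad(p\ge1),\qquad 0<\varrho<1.\tag{2}$$

Extend the sequence to all integers by $x^p=0$ and $S^p=\emptyset$ for $p\le0$. Define

$$h^p=x_S-x^p,\qquad g^p=L^{-1}A^T(y-Ax^p),\qquad z^p=h^p-g^p.$$

These sequences are bounded, since there are finitely many supports. The normal equations and the support constraint give

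$$g^p_j=0\quad(j\in S^p),\qquad z^p_j+g^p_j=(x_S)_j\quad(j\notin S^p).\tag{3}$$

At time $p$, let $\mathbb E_q$ denote the average over $q<p$ with weights $\lambda(1-\lambda)^{p-1-q}$. For a bounded sequence $f$, write $\bar f^p=\mathbb E_qf^q$. Then

$$\bar f^{p+1}-\bar f^p=\lambda(f^p-\bar f^p).\tag{4}$$

Since $u^{p-1}=\bar x^p$, we have, with $\rho=\mu L$,

$$v^p=\bar x^p+\rho\bar g^p=x_S-\bar z^p+(\rho-1)\bar g^p.\tag{5}$$

We use (5) to define $v^p$ for $p\le0$ as well. The only property of thresholding that we need is that

$$\Gamma_p:=\|v^p_{S^p\setminus S}\|^2-\|v^p_{S\setminus S^p}\|^2\quad\text{is nonnegative for }p\ge1.\tag{6}$$

When a coordinate $j$ is fixed, we write $z_p,g_p,v_p$ for $z^p_j,g^p_j,v^p_j$, and we omit the subscript at the current time $p$.

**Lemma 1.** *Let $U\supseteq S\cup S^p$ with $|U|\le k$. Let $G_U$ be the principal submatrix of $A^TA/L$ on $U$, and let $\zeta=A^Te'/L$. Then, as vectors on $U$,*

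$$g^p_U=G_Uh^p+\zeta_U,\qquad z^p_U=(I-G_U)h^p-\zeta_U,\qquad\|\zeta_U\|\le\varepsilon.$$

*In particular, $\|z^p_U\|^2+\|g^p_U\|^2\le4(\|h^p\|^2+\varepsilon^2)$.*

*Proof.* The vector $h^p$ is supported in $U$, and $y-Ax^p=Ah^p+e'$. Moreover, $0\preceq G_U\preceq I$ and $\|\zeta_U\|\le\sqrt{1+\delta}\,\varepsilon/L\le\varepsilon$. □

We estimate the error through weighted sums over time. Given an integer $N\ge1$ and $\tau>0$, put

$$\omega_p=(1+\tau)^{-|p-N|},\qquad \Omega=\sum_p\omega_p=1+\frac2\tau,\qquad H=\sum_p\omega_p\|h^p\|^2,$$

where the sums run over $\mathbb Z$. Also put $\mathcal E=\varepsilon\sqrt{\Omega H}+\varepsilon^2\Omega$.

**Lemma 2.** *Let $0<\tau\le\lambda/2\le1/4$.*

*(i) We have $|\omega_p-\omega_{p-1}|\le\tau\omega_p$. For every bounded nonnegative sequence $f$, we have $\sum_p\omega_p\bar f_p\le2\sum_p\omega_pf_p$.*

*(ii) We have $\sum_p\omega_p\|h^p+\bar h^p\|^2\ge H/3$.*

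*(iii) If $\eta>0$ and $\sum_p\omega_p\Gamma_p+\eta H\le C\mathcal E$ for every $N$, then (2) holds with $\varrho=(1+\tau)^{-1/2}$ and with $C_1,C_2$ depending only on $\eta,\tau,\rho$.*

*Proof.* (i) The first claim is immediate. The second follows from

$$\sum_{l\ge1}\lambda(1-\lambda)^{l-1}(1+\tau)^l=\frac{\lambda(1+\tau)}{\lambda-\tau+\lambda\tau}\le2.$$

(ii) By (4), $\bar h^{p+1}=(1-2\lambda)\bar h^p+\lambda(h^p+\bar h^p)$. Convexity gives

$$\|\bar h^{p+1}\|^2\le(1-2\lambda)\|\bar h^p\|^2+\tfrac\lambda2\|h^p+\bar h^p\|^2.$$

Multiply by $\omega_p$, sum, and use $\omega_{p-1}\ge(1-\tau)\omega_p$. This yields $\sum\omega_p\|\bar h^p\|^2\le\frac13\sum\omega_p\|h^p+\bar h^p\|^2$. Now apply $\|h^p\|^2\le2\|h^p+\bar h^p\|^2+2\|\bar h^p\|^2$.

(iii) For $p\le0$, Lemma 1 gives $\Gamma_p=-\rho^2\|g^0_S\|^2\ge-4\rho^2(\|x_S\|^2+\varepsilon^2)$. Hence, by (6),

$$\eta H\le4\rho^2\Omega(1+\tau)^{-N}(\|x_S\|^2+\varepsilon^2)+C\mathcal E.$$

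The claim follows from $C\varepsilon\sqrt{\Omega H}\le\eta H/2+C^2\varepsilon^2\Omega/(2\eta)$ and $\|h^N\|^2\le H$. □

We first treat the order used in [1, 10].

**Theorem 1.** *Suppose that $\delta=\delta_{3s}$ and the parameters of EHTP satisfy*

$$\delta<\frac9{13},\qquad0<\lambda\le\frac1{10},\qquad\frac{14}{33(1-\delta)}<\mu<\frac7{3(1+\delta)}.\tag{7}$$

*Then (2) holds with constants depending only on $\delta,\lambda,\mu$. The interval for $\mu$ is nonempty for every $\delta<9/13$.*

*Proof.* Take $L=7/(3\mu)$, so that $\rho=7/3$. The condition on $\mu$ says that $1+\delta<L<\frac{11}2(1-\delta)$, which is possible exactly when $\delta<9/13$.

For $|U|\le3s$, the spectrum of $G_U$ lies in $[(1-\delta)/L,(1+\delta)/L]\subset(2/11,1)$. Therefore $(I-G_U)(\frac{11}2G_U-I)\succeq\eta I$ for some $\eta=\eta(\delta,\mu)>0$. Put $Q=\frac92zg-z^2$ coordinatewise. For $U=S\cup S^q\cup S^p$, Lemma 1 gives

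$$\sum_{j\in U}Q^q_j\ge\eta\|h^q\|^2-C\varepsilon(\|h^q\|+\varepsilon).\tag{8}$$

We bound $\Gamma_p+\mathbb E_q\sum_{j\in U}Q^q_j$ from above, one coordinate at a time.

Let $j\notin S$. By (5) and Jensen's inequality, its contribution is at most

$$\mathbb E_q\big([j\in S^p](x^q_j+\rho g_q)^2+[j\in S^q\cup S^p]\,Q_q\big).$$

If $j\in S^q$, then $g_q=0$ and $Q_q=-(x^q_j)^2$. If $j\notin S^q$, then $x^q_j=0$ and $Q_q=-\frac{11}2g_q^2$, while $\rho^2=\frac{49}9<\frac{11}2$. The contribution is therefore nonpositive.

Let $j\in S$. Its contribution is $-[j\notin S^p]v^2+\bar Q$. By (3) and (5),

$$-[j\notin S^p]v^2\le-\tfrac72gv+\tfrac{49}{16}g^2,\qquad gv=g\big(g+z-\bar z+\tfrac43\bar g\big).$$

Put $f=z-\frac94g$, so that $Q=\frac{81}{16}g^2-f^2$. The contribution is then at most $\bar Q-Q-R$, where

$$R=\tfrac{13}4g^2-\tfrac{77}{24}g\bar g+\tfrac72g(f-\bar f)+f^2.$$

Write $\alpha=f-\bar f$ and $\beta=g-\bar g$, and set $V=(2-\lambda)\bar f^2+\frac72\bar f\bar g+\frac{79}{48}\bar g^2$. Expanding with (4) gives the identity

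$$R=\big(\bar f-(1-\lambda)\alpha-\tfrac74\beta\big)^2+\frac{9-79\lambda}{48}\beta^2+\frac{\bar g^2}{24}+\frac{V_{p+1}-V_p}\lambda.$$

The first three terms are nonnegative because $\lambda\le1/10$. Also, $\bar Q_p-Q_p=(\bar Q_p-\bar Q_{p+1})/\lambda$. If $W_p$ denotes the sum of $V_p+\bar Q_p$ over $j\in S$, we conclude that

$$\Gamma_p+\mathbb E_q\sum_{j\in U}Q^q_j\le\frac{W_p-W_{p+1}}\lambda.\tag{9}$$

By Lemma 1, $|W_p|\le C(\mathbb E_q\|h^q\|^2+\varepsilon^2)$.

Multiply (9) by $\omega_p$ and sum by parts. Since $\omega_{q+l}\ge(1-l\tau)\omega_q$ and the mean lag is $1/\lambda$, we have $\sum_p\omega_p\mathbb E_q\|h^q\|^2\ge(1-\tau/\lambda)H\ge H/2$. Together with (8), Lemma 2(i), and the Cauchy–Schwarz inequality, this gives

$$\sum_p\omega_p\Gamma_p+\frac\eta2H\le\frac{C\tau}\lambda H+C\mathcal E.$$

Choose $\tau\le\lambda/2$ with $C\tau/\lambda\le\eta/4$, and apply Lemma 2(iii). □

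To reach $4/5$, we apply the restricted isometry property to sums of two errors. For the next two lemmas and Theorem 2, let

$$\mu=\tfrac{25}9,\qquad L=\tfrac95,\qquad\rho=5.$$

For a fixed coordinate $j$, define

$$\begin{aligned}
P_{q,p}&=2z_qg_q+2z_pg_p+4z_pg_q-\tfrac14(z_q+z_p)^2,\\
F_p&=\big([j\notin S]-[j\notin S^p]\big)v_p^2+\mathbb E_qP_{q,p},\\
\sigma_p&=[j\notin S^p](v_p-2g_p)^2+\tfrac14\mathbb E_q(z_q-z_p)^2.
\end{aligned}$$

The first term of $F_p$ is the contribution of $j$ to $\Gamma_p$.

**Lemma 3.** *Let $r=z-4g$ and $V=\frac12\bar r^2+2\,\overline{zg}$. Then*

$$F_p=-\sigma_p-[j\in S]\,\bar r_p^2+\frac{V_p-V_{p+1}}\lambda+\frac\lambda2(r_p-\bar r_p)^2.\tag{10}$$

*Proof.* By (5), $v=(x_S)_j-\bar r$. Hence, by (3),

$$-[j\notin S^p]v^2+[j\notin S^p](v-2g)^2=-4gv+4g^2=-4zg+4g\bar r.$$

Moreover,

$$\mathbb E_qP_{q,p}=2\,\overline{zg}+2zg-z\bar r-\tfrac14\mathbb E_q(z_q-z)^2,\qquad[j\notin S]v^2=[j\notin S]\bar r^2.$$

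Adding these relations gives

$$F_p=-\sigma_p-[j\in S]\bar r^2+\bar r(\bar r-r)+2(\overline{zg}-zg).$$

Now (10) follows from (4). □

We cannot sum (10) over all $n$ coordinates, because the RIC controls only $O(s)$ of them at once. We therefore weight each coordinate outside $S$ by how often it is selected near time $p$. Fix $a=5\cdot10^{-7}$. For $j\notin S$, put

$$\iota_p=[j\in S^p],\qquad\nu_p=\lambda\sum_{l\in\mathbb Z}(1+a\lambda)^{-|l|}\iota_{p+l},\qquad\theta_p=\min\{1,\nu_p/a\},$$

$$F^0_p=\iota_pv_p^2+\mathbb E_q\big([j\in S^q\cup S^p]P_{q,p}\big),\qquad\widetilde F_p=\theta_pF_p+(1-\theta_p)F^0_p.$$

For $j\in S$, put $\theta_p=1$ and $\widetilde F_p=F_p$.

**Lemma 4.** *Let $\lambda\le1/4$, $\tau=\lambda^2$, and $Y=z^2+g^2$. For every coordinate,*

$$\sum_p\omega_p\widetilde F_p\le C\lambda\sum_p\omega_p\theta_p(Y_p+\bar Y_p).\tag{11}$$

*Proof.* We have $|V|\le C\bar Y$ and $(r-\bar r)^2\le C(Y+\bar Y)$. For $j\in S$, the claim follows from (10) by summation by parts.

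Let $j\notin S$, and put $Z_p=\mathbb E_qz_q^2$. By (3), $(g,r)=(0,z)$ when $\iota=1$, and $(g,r)=(-z,5z)$ when $\iota=0$. Hence $v^2=\bar r^2\le25Z$ and $|V|\le13Z$.

*Step 1: the error terms.* If $\iota_q=1$, then $P_{q,p}\le0$. If $\iota_q=0$ and $\iota_p=1$, then

$$P_{q,p}=2z_q^2-4z_q(z_q+z_p)-\tfrac14(z_q+z_p)^2\le18z_q^2.$$

Thus $F^0_p\le43\iota_pZ_p$.

Both $\nu$ and $\theta$ change by a factor of at most $1+a\lambda$ in one step. Call $p$ *thin* if $\nu_p\le2a$. If $p$ is not thin, then $\theta_p=\theta_{p-1}=1$. Therefore

$$\lambda^{-1}|\omega_p\theta_p-\omega_{p-1}\theta_{p-1}|\le\big(\lambda+2a[p\text{ thin}]\big)\omega_p\theta_p.$$

Multiplying (10) by $\omega_p\theta_p$, summing by parts, and adding the bound for $F_p^0$, we obtain

$$\sum_p\omega_p\widetilde F_p\le C\lambda\sum_p\omega_p\theta_p(Y_p+\bar Y_p)-\sum_p\omega_p\theta_p\sigma_p+\sum_{p\text{ thin}}\omega_p(26a\theta_p+43\iota_p)Z_p.\tag{12}$$

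It remains to absorb the last sum into the preceding one.

*Step 2: a lower bound for $\sigma$.* Suppose that $\iota_t=0$ and $\bar\iota_t\le1/2$. With averages taken at time $t$, let $D=(\mathbb E_q(z_q-z_t)^2)^{1/2}$. Then

$$v_t-2g_t=-(3-4\bar\iota_t)z_t-\mathbb E_q\big((5-4\iota_q)(z_q-z_t)\big).$$

It follows that $\sqrt{Z_t}\le|z_t|+D\le|v_t-2g_t|+6D$. By the Cauchy–Schwarz inequality,

$$Z_t\le145\,\sigma_t.\tag{13}$$

*Step 3: absorption.* Let $T=\lfloor1/(2\lambda)\rfloor$, so that $1/4\le\lambda T\le1/2$. On any window of $T$ consecutive times, each of $\nu,\theta,\omega$ varies by a factor of at most $2$. For any time $t$ in such a window, the definition of $\nu_t$ gives

$$\sum_{p\text{ in the window}}\iota_p\le\frac{2\nu_t}\lambda\le8T\nu_t,\qquad\bar\iota_t\le2\nu_t.\tag{14}$$

Let $p$ be thin, and consider the times $p\le t<p+T$. By (14), at least $T/2$ of them have $\iota_t=0$, and all of them have $\bar\iota_t\le8a\le1/2$. They also satisfy $Z_t\ge(1-\lambda)^TZ_p\ge Z_p/2$. Hence (13) yields

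$$Z_p\le\frac{580}T\sum_{t=p}^{p+T-1}\sigma_t.$$

Insert this into the last sum of (12) and exchange the order of summation. If $\sigma_t$ occurs, then $\nu_t\le4a$, and so $\nu_t\le4a\theta_t$. By (14), the coefficient of $\sigma_t$ is at most

$$\frac{580}T\cdot2\omega_t\,(52aT+43\cdot32aT)\,\theta_t=1656480\,a\,\omega_t\theta_t\le\omega_t\theta_t.$$

This proves (11). □

**Theorem 2.** *There are an absolute integer $K$ and an absolute constant $c_0>0$ with the following property. If*

$$\delta_{Ks}\le\delta<\frac45,\qquad\mu=\frac{25}9,\qquad0<\lambda\le c_0\Big(\frac45-\delta\Big),$$

*then EHTP satisfies (2) with constants depending only on $\delta$ and $\lambda$.*

*Proof.* Take $K=3+3/a^2$, $\eta=4/5-\delta$, $\tau=\lambda^2$, and $c_0\le1/4$.

Let $U\supseteq S\cup S^q\cup S^p$ with $|U|\le Ks$. When $\zeta=0$, Lemma 1 gives $\langle z^p_U,g^q_U\rangle=\langle z^q_U,g^p_U\rangle$, and therefore

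$$\sum_{j\in U}P_{q,p}=\tfrac14\big\langle h^q+h^p,\ (I-G_U)(9G_U-I)(h^q+h^p)\big\rangle.$$

The eigenvalues of $G_U$ have the form $\frac59(1+\xi)$ with $|\xi|\le\delta$. The corresponding eigenvalues of $(I-G_U)(9G_U-I)$ are $(16-25\xi^2)/9\ge2\eta$. Restoring $\zeta$, we get

$$\sum_{j\in U}P_{q,p}\ge\frac\eta2\|h^q+h^p\|^2-C\varepsilon(\|h^q\|+\|h^p\|+\varepsilon).\tag{15}$$

Fix $p$. Every $S^q$ has at most $s$ elements, so the numbers $\nu_p$ sum to at most $3s/a$ over $j\notin S$. Thus the weights $\theta_p\in[0,1]$ sum to at most $(K-3)s$ over $j\notin S$. The polytope defined by these constraints has $0$–$1$ vertices. Hence there is a random set $\Theta\subseteq\bar S$ with $|\Theta|\le(K-3)s$ that contains each $j\notin S$ with probability equal to its weight $\theta_p$. For $U=S\cup S^q\cup S^p\cup\Theta$, the definition of $\widetilde F_p$ gives

$$\sum_{j=1}^n\widetilde F_p=\Gamma_p+\mathbb E_q\mathbb E_\Theta\sum_{j\in U}P_{q,p}.$$

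By (15), Jensen's inequality, and Lemma 2(i)–(ii),

$$\sum_p\omega_p\sum_j\widetilde F_p\ge\sum_p\omega_p\Gamma_p+\frac\eta6H-C\mathcal E.$$

On the other hand, applying Lemma 1 to $S\cup S^q\cup\Theta$ and averaging over $\Theta$ shows that $\sum_j\theta_pY_q\le4(\|h^q\|^2+\varepsilon^2)$ for every $q\le p$. Lemmas 4 and 2(i) then give

$$\sum_p\omega_p\sum_j\widetilde F_p\le C\lambda(H+\varepsilon^2\Omega).$$

Choose $c_0$ so small that $C\lambda\le\eta/12$, and apply Lemma 2(iii). □

**Corollary 1.** *Under the assumptions of Theorem 1 or Theorem 2, let $x\ne0$ be $s$-sparse and let $y=Ax$. Then $x^p=x$ for every $p\ge1$ with $C_1\varrho^{\,p}\|x\|<\min_{x_j\ne0}|x_j|$.*

*Proof.* For such $p$, (2) forces $\operatorname{supp}(x)\subseteq S^p$. Thus $x$ solves the least-squares problem on $S^p$, whose solution is unique. □

## 4. Counterexamples

Both examples start from a rank-one perturbation of a multiple of the identity. We add large signal entries to reach the desired sparsity and to steer the first iteration.

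**Lemma 5.** *Let $b,w\in\mathbb R^\ell$ and $c,L>0$. Let $\mathcal D$ be a family of subsets of $\{1,\dots,\ell\}$ such that $\langle w,b_D\rangle=-c$ for all $D\in\mathcal D$. Suppose that $0<\delta<1$ and*

$$1-\delta<\frac{Lc}{\|w\|^2+c}\le L<1+\delta.\tag{16}$$

*Fix integers $k,t\ge1$, and let $\mathbf 1\in\mathbb R^t$ be the all-ones vector. For all sufficiently large $X$, there are a matrix $A$ with $m<n$ and $\delta_k(A)\le\delta$, and a signal $x=(b-w,\ X\mathbf 1+O(1/X),\ 0)$, such that $y=Ax$ has the following properties.*

*(i) $A^Ty=(b,\ X\mathbf 1,\ 0)$.*

*(ii) For $D\in\mathcal D$, the least-squares solution $x^D$ on $\{1,\dots,\ell+t\}\setminus D$ satisfies*

$$x^D=(b-b_D,\ X\mathbf 1+O(1/X),\ 0),\qquad A^T(y-Ax^D)=(Lb_D,\ 0,\ 0).$$

*In particular, $x^D\ne x$.*

*Proof.* Let $e_1$ be the first unit vector of $\mathbb R^t$, and define

$$G=L\Big(I-\frac{ww^T}{\|w\|^2+c}\Big),\qquad\varphi=b-G(b-w),\qquad A=\begin{pmatrix}G^{1/2}&0&0\\X^{-1}e_1\varphi^T&I_t&0\\0&0&B\end{pmatrix}.$$

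Here $B$ is any matrix with fewer rows than columns and $\delta_k(B)\le\delta$. Normalized Gaussian matrices provide such $B$, even with $m/n$ arbitrarily small [14].

By (16), the spectrum of $G$ lies in $(1-\delta,1+\delta)$. As $X\to\infty$, the Gram matrix of the first $\ell+t$ columns tends to $\operatorname{diag}(G,I_t)$. For large $X$, these columns are therefore independent and $\delta_k(A)\le\delta$.

For $f\in\mathbb R^\ell$, write $f^\uparrow=(f,\ X\mathbf 1-X^{-1}\langle\varphi,f\rangle e_1,\ 0)$. Then $Af^\uparrow=(G^{1/2}f,\ X\mathbf 1,\ 0)$. Taking $x=(b-w)^\uparrow$ gives (i).

For (ii), the identity $\langle w,b_D-w\rangle=-(\|w\|^2+c)$ gives $G(b_D-w)=Lb_D$. Thus $x^D=(b-b_D)^\uparrow$ satisfies $A^T(y-Ax^D)=(Lb_D,0,0)$. It has the required support and satisfies the normal equations. Finally, $b_D\ne0$, so $x^D\neq x$. □

We record one step of AHTP on these instances. Suppose that $x^q=x^{D_q}$ with $D_q\in\mathcal D$ for $1\le q\le p$. Write $u^p=\sum_{q=0}^p\lambda_qx^q$ as a convex combination, and put

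$$\gamma=1-\lambda_0+\mu_p\lambda_0>0,\qquad\Lambda_j=\sum_{q\ge1:\ j\in D_q}\lambda_q.$$

For large $X$, Lemma 5 gives

$$\begin{aligned}
v^{p+1}_j&=b_j\big(\mu_p\lambda_0+(1-\lambda_0-\Lambda_j)+L\mu_p\Lambda_j\big)&&(j\le\ell),\\
v^{p+1}_j&\ge X\gamma/2&&(\ell<j\le\ell+t),\\
v^{p+1}_j&=0&&(j>\ell+t).
\end{aligned}\tag{17}$$

The factor multiplying $b_j$ is positive and at most $\gamma\max\{1,L\mu_p\}$. These formulas include the case $p=0$.

### 4.1. Unlimited Memory

In the first example, the algorithm cannot distinguish a false index from three true indices in the same block.

**Theorem 3.** *Let $4/5<\delta<1$, $s\ge13$, $k\ge1$, and $\bar\mu>0$. There are a matrix $A$ with $m<n$ and $\delta_k(A)\le\delta$, and an $s$-sparse vector $x$, such that every run of AHTP on $y=Ax$ with step sizes in $(0,\bar\mu]$ satisfies $\inf_p\|x^p-x\|>0$.*

*If the convex coefficients and step sizes are fixed in advance, then $A$ and $x$ can be chosen so that this holds for every tie-breaking rule.*

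*Proof.* Let $\ell=16$, and let $\mathcal D$ consist of four consecutive blocks of four indices. Choose $\beta_1,\dots,\beta_4$ near $1$. On block $i$, set

$$b=(\beta_i,\beta_i,\beta_i,\beta_i),\qquad w=(\beta_i,-\alpha_i,-\alpha_i,-\alpha_i),\qquad\alpha_i=\frac{\beta_i^2+2}{3\beta_i}.$$

Then $\langle w,b_D\rangle=-2$ for every block $D$, and $b-w$ has twelve nonzero entries.

Take $c=2$ and $L=9/5$. When all $\beta_i=1$, we have $\|w\|^2=16$ and $Lc/(\|w\|^2+c)=1/5$. Hence (16) holds whenever the $\beta_i$ are sufficiently close to $1$. Apply Lemma 5 with $t=s-12$ and

$$X>2\max_i\beta_i\cdot\max\{1,L\bar\mu\}.$$

The resulting $x$ is $s$-sparse.

We show by induction that every $x^p$ with $p\ge1$ is one of the four vectors $x^D$. Assume this up to time $p$. By (17), $S^{p+1}$ consists of the $t$ large coordinates and twelve of the first sixteen coordinates. The vector $v^{p+1}$ is constant on each block. The blocks are consecutive and ties are broken by index, so the four rejected coordinates form a block $D$. Thus $x^{p+1}=x^D$. The iterates take at most five values, none of which is $x$.

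Now suppose that the parameters are fixed in advance. The possible factors multiplying $b_j$ in (17) then form a countable set of positive numbers that does not depend on the $\beta_i$. Choose the $\beta_i$ so that no ratio $\beta_i/\beta_{i'}$ with $i\ne i'$ is a quotient of two numbers in this set. Different blocks never tie, and the induction needs no tie-breaking rule. □

*Remark 1.* Cai and Zhang [7] proved that basis pursuit recovers every $s$-sparse signal if $\delta_{3s}<\sqrt{2/3}\approx0.816$. Take $k\ge3s$ and $4/5<\delta<\sqrt{2/3}$ in Theorem 3. Basis pursuit then recovers every $s$-sparse signal from the very matrix on which AHTP fails.

*Remark 2.* Convexity of the coefficients is not essential. Fix $M>0$, and suppose that supports are selected, with ties broken by index, from vectors

$$\sum_{q=1}^pa_qx^q+\sum_{q=0}^pa_q'A^T(y-Ax^q)$$

whose real coefficients satisfy, at each step,

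$$\gamma:=a_0'+\sum_{q=1}^pa_q\ne0,\qquad\sum_q|a_q|+\sum_q|a_q'|\le M|\gamma|.$$

In the example above, such a vector is constant on each block and has size $O(M|\gamma|)$ there. Its next $t$ entries equal $\gamma X+O(M|\gamma|/X)$, and its other entries vanish. The same induction therefore applies for large $X$. This covers heavy-ball HTP [4] started from zero. It also covers Nesterov extrapolation between consecutive least-squares iterates, with bounded momentum and bounded positive step sizes.

**Corollary 2.** *Fix an integer $\kappa\ge3$. Let $\delta^*(\kappa)$ be the supremum of those $\delta<1$ for which some AHTP rule with uniformly bounded step sizes recovers every $s$-sparse signal from exact measurements, for every $s$ and every $A$ with $\delta_{\kappa s}(A)\le\delta$. Then $9/13\le\delta^*(\kappa)\le4/5$, and $\delta^*(\kappa)=4/5$ for all $\kappa\ge K$.*

*Proof.* The lower bounds follow from Theorems 1 and 2 and Corollary 1. The upper bound is Theorem 3. □

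### 4.2. Bounded Memory

With short memory, failure occurs earlier. The algorithm keeps one false index and rejects one true index at every step.

**Theorem 4.** *Let $d\ge1$, $s\ge d+2$, $k\ge1$, and*

$$\delta^{(d)}:=\frac{\sqrt{d+1}}{1+\sqrt{d+1}}<\delta<1.$$

*There are a matrix $A$ with $m<n$ and $\delta_k(A)\le\delta$, and an $s$-sparse vector $x$, such that every run of AHTP with memory $d$ on $y=Ax$ satisfies $\inf_p\|x^p-x\|>0$. This holds for all positive step sizes and every tie-breaking rule.*

*Proof.* Let $\ell=d+2$, $c=1/\sqrt{d+1}$, and $L=1+\delta^{(d)}$. Put

$$b=(\beta,1,\dots,1),\qquad w=(\beta,-c,\dots,-c),\qquad\mathcal D=\{\{2\},\dots,\{d+2\}\}.$$

Then $\langle w,b_D\rangle=-c$ for every $D\in\mathcal D$. At $\beta=1$, we have $\|w\|^2=2$ and $Lc/(\|w\|^2+c)=1-\delta^{(d)}$. Hence (16) holds for some $\beta>1$. Apply Lemma 5 with $t=s-d-1$ and large $X>2$. The resulting $x$ is $s$-sparse.

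Assume that $x^1,\dots,x^p$ are all of the form $x^D$. The point $u^p$ uses at most $d$ of them, so $\Lambda_j=0$ for some $j\in\{2,\dots,d+2\}$. By (17), this coordinate of $v^{p+1}$ equals $\gamma$. The first coordinate equals $\beta\gamma>\gamma$, and the $t$ large coordinates also exceed $\gamma$.

Exactly $s+1$ entries of $v^{p+1}$ are nonzero, and they are all positive. The one rejected entry therefore has its index in $\{2,\dots,d+2\}$. Thus $x^{p+1}$ is again of the form $x^D$, and the result follows by induction. □

*Remark 3.* We have $\delta^{(2)}\approx0.634$ and $\delta^{(4)}\approx0.691$, both below $9/13$. Hence EHTP has a strictly larger worst-case range at order $3s$ than MHTP, even if the parameters of MHTP are adjusted at every step. Since $\delta^{(d)}<4/5$ for $d<15$, approaching the constant $4/5$ requires memory at least fifteen.

## 5. Conclusion

For hard thresholding pursuit started from zero with bounded step sizes, averaging past iterates can raise the restricted isometry threshold to $4/5$ at sufficiently high fixed orders, and no further at any order. Exponential averaging with fixed parameters approaches this limit, so dynamic coefficients do not improve the threshold at those orders. At order $3s$, the same algorithm improves the MHTP guarantee from $1/\sqrt3$ to $9/13$.

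We have not determined the optimal constant at order $3s$, which lies in $[9/13,4/5]$. We also do not know the least admissible $K$ in Theorem 2, and the examples here do not exclude $K=3$.
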